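\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\fillBox}{\hfill$\Box$}
\newcommand{\BL}{\mathit{BL}}
\newcommand{\HBL}{H_{\BL}}
\newcommand{\HF}{H^{-}_{\BL}}
\newcommand{\wand}{\mathbin{-\mkern-6mu*}}
\newcommand{\sept}{\mathbin{-\mkern-5mu\circledast}}
\newcommand{\Rt}{\mathrm{Rt}}
\newcommand{\Rc}{\mathsf{R}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\low}{\mathit{low}}
\newcommand{\same}{\mathit{same}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rej}{\mathit{rej}}
\setlist{itemsep=0pt}

\title{Bifurcation Logic: Axioms, Complexity,\\ and the Role of Persistent Separation}
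\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bifurcation Logic, $\BL$, due to Galmiche, Lang, M\'ery, and Pym, interprets a modality, a separating conjunction $*$, and its implication $\wand$ on rooted trees. Its authors showed that the $\wand$-free fragment is decidable, and asked for the complexity of $\BL$ and for a Hilbert-type axiomatization. We prove that the full logic, including $\wand$, is PSPACE-complete. The proof rests on a new finite representation of models, which is needed because $\wand$ can force infinite descending chains. We also give a Hilbert calculus with finitely many axiom schemata and rules, and prove it sound and strongly complete. One of its axioms reflects the existence of a root and is not provable in the original tableaux calculus. Finally, we prove that lax $\BL$, in which rooted partial orders replace trees, is undecidable. So is validity over any class of partial orders that contains all the finite rooted ones.
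\end{abstract}

\section{Introduction}\label{sec:intro}

We determine the complexity of Bifurcation Logic, $\BL$, and axiomatize it. The logic was introduced by Galmiche, Lang, M\'ery, and Pym \cite{GLMP}, who gave it a labelled tableaux calculus and proved decidability, without a complexity bound, for formulae in which the multiplicative implication $\wand$ does not occur. We show that validity for the whole language is PSPACE-complete (Theorem~\ref{thm:pspace}) and has a finite, strongly complete Hilbert calculus (Theorem~\ref{thm:complete}). This answers two of the questions listed in \cite{GLMP}. We also show that the lax variant of $\BL$ defined there is undecidable (Theorem~\ref{thm:lax}).

The feature that drives these results is the way $\wand$ moves through the order. While $*$ looks for two incomparable worlds above the current one, $\wand$ first goes down and then goes up to a world incomparable with the one it started from. The frames of $\BL$ have \emph{persistent separation}: incomparable worlds have no common upper bound. In such frames, a formula whose main connective is $\Box$, $*$, or $\wand$ changes its truth value at most once along a branch, so a model falls into polynomially many layers. Lax $\BL$ drops persistent separation. Incomparable worlds can then share parts of their futures, and $\wand$ can pass the contents of a counter from one such world to the next.

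The closest earlier result, besides \cite{GLMP}, is the theorem of Gurevich and Shelah \cite{GS} that the theory of trees with unary predicates and quantification over nodes and branches is decidable. Since the semantics of $\BL$ is first-order, the bare decidability of full $\BL$ follows from it, and we do not claim that as new. That route does not by itself give an elementary bound, because first-order logic is already non-elementary on labelled linear orders \cite{Stockmeyer}. For comparison, two-variable logic on finite trees with child, descendant, and sibling relations is EXPSPACE-complete \cite{CKM}, and the logic of bunched implications is undecidable \cite{GJKR}. Our result on lax $\BL$ contrasts with the decidability of two-variable logic with one transitive relation \cite{Michaliszyn}; the clauses for $*$ and $\wand$ use a third variable.

In Section~\ref{sec:bl}, we recall the logic and examine the requirement that frames have a root. This requirement affects validity, and we explain the small correction that the completeness theorem of \cite{GLMP} needs as a result. In Section~\ref{sec:hilbert}, we give the Hilbert calculus. In Section~\ref{sec:sc}, we prove it sound and complete by the step-by-step method of tense logic \cite{Burgess,BdRV}.

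In Section~\ref{sec:fin}, we introduce \emph{schemes}, which take the place of the models with backlinks of \cite{GLMP}, and obtain the complexity bound. The construction borrows the unrolling of clusters into infinite chains from Segerberg \cite{Segerberg}, the depth-first search from Ladner \cite{Ladner}, and the device of keeping two witnesses for each formula from \cite{GLMP}. In Section~\ref{sec:lax}, we encode two-counter machines in lax $\BL$. As in Chagrov's method (see \cite{CZ}), a number is represented by the part of a descending chain that a world can see.

Some questions that we leave open are the following:
\begin{itemize}[leftmargin=6mm,label=--]
\item whether the $\wand$-free fragment of lax $\BL$ is decidable;
\item whether lax $\BL$ has a finite Hilbert calculus;
\item whether $\BL$ has a cut-free sequent calculus without labels.
\end{itemize}

\section{Bifurcation Logic, With and Without a Root}\label{sec:bl}

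In this section, we recall the language and semantics from \cite{GLMP}, stated for arbitrary partial orders so that all variants can be treated together.

\begin{definition}[Language]
Formulae are generated from countably many letters $p$ by
\[
\phi ::= p \mid \neg\phi \mid \phi\wedge\phi \mid \Box\phi \mid \phi*\phi \mid \phi\wand\phi .
\]
We use $\vee$, $\to$, $\leftrightarrow$, $\top$, $\bot$, and $\Diamond$ as the usual abbreviations. As with the septraction of separation logic, we write $\phi\sept\psi$ for $\neg(\phi\wand\neg\psi)$. Unary connectives bind most tightly and $\to$, $\leftrightarrow$ least tightly. \fillBox
\end{definition}

\begin{definition}[Frame]
A \emph{frame} is a non-empty partial order $(W,\le)$. We write $x\parallel y$ if $x$ and $y$ are incomparable, and $R(z,x,y)$ if $z\le x$, $z\le y$, and $x\parallel y$. A \emph{root} is a least world. A \emph{forest} is a frame with persistent separation:
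\[
(P)\qquad\text{if } x\parallel y \text{ and } x\le x', \text{ then } x'\parallel y .
\]
A \emph{tree} is a forest with a root. \fillBox
\end{definition}

We write $\up w=\{u\mid u\ge w\}$ and $\dn w=\{u\mid u\le w\}$, and use `above' and `below' in the non-strict sense. Condition $(P)$ says exactly that every $\dn w$ is a chain. Trees need not be well-founded or discrete, and need not have meets.

\begin{definition}[Model]
A \emph{model} is a frame with a valuation $V$ assigning a set of letters to each world. Letters and Boolean connectives are interpreted as usual, and
\[
\begin{array}{lcl}
w\Vdash\Box\phi &\text{iff}& u\Vdash\phi \text{ for all } u\ge w,\\
w\Vdash\phi*\psi &\text{iff}& x\Vdash\phi \text{ and } y\Vdash\psi \text{ for some } x,y \text{ with } R(w,x,y),\\
w\Vdash\phi\wand\psi &\text{iff}& y\Vdash\phi \text{ implies } z\Vdash\psi \text{ for all } z,y \text{ with } R(z,w,y).
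\end{array}
\]
A formula is \emph{valid} on a class of frames if it holds at every world of every model on a frame of the class. The logics $\BL$, $\BL^-$, and \emph{lax} $\BL$ consist of the formulae valid on trees, on forests, and on rooted frames, respectively. \fillBox
\end{definition}

Thus $w\Vdash\phi\sept\psi$ iff there are $z,y$ with $R(z,w,y)$, $y\Vdash\phi$, and $z\Vdash\psi$. We call a formula \emph{satisfiable} if it holds at some world of a model, and \emph{globally satisfiable} if it holds at all worlds of a model; the latter is what \cite{GLMP} calls satisfiable. For a set $\Sigma$ of formulae, the \emph{$\Sigma$-theory} of a world is the set of members of $\Sigma$ that hold there.

A set of worlds is \emph{connected} if any two of its members have a common lower bound in the set. In a forest, having a common lower bound is an equivalence relation. Its classes, the \emph{components}, are connected, and truth at a world depends only on its component. The effect of a root is captured by the formula
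\[
\Rt \;=\; (\top\sept\top)\to\bigl(\top\sept(\top\wand\bot)\bigr).
\]

\begin{lemma}[Rooting]\label{lem:root}
Let $\Sigma$ be finite and closed under subformulae, and consider a model on a connected forest in which $\Rt$ holds at some world. One can add a new root so that every old world keeps its $\Sigma$-theory and the root has the $\Sigma$-theory of an old world.
\end{lemma}
\begin{proof}
By connectedness, $\top\wand\bot$ holds exactly at the worlds that are comparable with all worlds, and $\top\sept\top$ holds at the others. As $\Rt$ holds somewhere, some world $s$ is comparable with all worlds. So is every member of the chain $\dn s$.

There are finitely many $\Sigma$-theories, so one of them, $T$, occurs below every member of $\dn s$. Let $Z$ be the set of worlds in $\dn s$ with theory $T$. Every finite set of worlds has a lower bound in $Z$. Add a root $r$ at which exactly the letters in $T$ hold. We show by induction that each formula in $\Sigma$ keeps its value at old worlds, and holds at $r$ iff it is in $T$. Letters and Boolean connectives are immediate.

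At old worlds, the clauses for $\Box$ and $*$ do not involve $r$. The clause for $\phi\wand\psi$ at $w$ involves new triples $R(r,w,y)$. But any $z\in Z$ below $w$ and $y$ has $R(z,w,y)$ and agrees with $r$ on $\psi$, so the value is unchanged.

At $r$, the formula $\Box\phi$ holds iff $\phi$ holds at all old worlds, since $r$ agrees with $Z$ on $\phi$; that is, iff $\Box\phi$ holds throughout $Z$. The formula $\phi*\psi$ holds at $r$ iff $\phi$ and $\psi$ hold at two incomparable old worlds; that is, iff $\phi*\psi$ holds somewhere in $Z$. Finally, $\phi\wand\psi$ holds vacuously at $r$ and throughout $Z$.
\end{proof}

\begin{proposition}\label{prop:root}
$\Rt\in\BL$, and, for every $\phi$, we have $\phi\in\BL$ iff $(\Rt\to\phi)\in\BL^-$.
\end{proposition}
\begin{proof}
If $r$ is a root and $w\parallel y$, then $R(r,w,y)$ and $r\Vdash\top\wand\bot$. This gives $\Rt\in\BL$ and the implication from right to left. If $\Rt\wedge\neg\phi$ holds at a world of a forest, then Lemma~\ref{lem:root}, applied to its component, refutes $\phi$ on a tree.
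\end{proof}

\begin{example}\label{ex:comb}
The \emph{comb} is the forest with worlds $s_i,t_i$, for $i\in\mathbb Z$, whose order is generated by $s_i<s_{i+1}$ and $s_i<t_i$. It is connected, and every world is incomparable with another. Hence $\Rt$ fails everywhere, and $\BL\ne\BL^-$. \fillBox
\end{example}

No rule of the tableaux calculus of \cite{GLMP} refers to a root, and every rule is sound for all forests. So the valid formula $\Rt$ has no tableau proof. The completeness theorem of \cite[Section~5]{GLMP} should therefore be read as a theorem about $\BL^-$: the model extracted there from an open branch satisfies $(P)$, but need not have a root. With that reading, Proposition~\ref{prop:root} supplies the repair, which is to look for a tableau proof of $\Rt\to\phi$. Our proofs do not use the tableaux calculus.

\begin{example}\label{ex:descend}
The formula $(\top\sept p)\wedge\bigl(\top\wand(p\to(\top\sept p))\bigr)$ is satisfiable on a tree: add a root to the comb, let $p$ hold exactly at the $s_i$, and evaluate at $s_0$. Suppose that it holds at a world $w$ of any tree, and let $D$ be the set of worlds $z\Vdash p$ with $R(z,w,y)$ for some $y$. Then $D\neq\emptyset$. For $z\in D$, there are $z'\Vdash p$ and $y'$ with $R(z',z,y')$. Hence $z'<z$, and $z'\in D$ by $(P)$. So the tree has an infinite descending chain. Unfoldings of finite models with backlinks have no such chains, and so the representation used in \cite[Section~6]{GLMP} does not extend to $\wand$. \fillBox
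\end{example}

\section{A Hilbert Calculus for $\BL$: $\HBL$}\label{sec:hilbert}

The calculus starts from $S4$ and a commutative residuated operator, as in residuated Boolean algebras \cite{JT}. Five further schemata describe how $R$ and $\le$ interact, and $\Rt$ accounts for the root.

\begin{definition}[Calculus]
The calculus $\HF$ is given in Figure~\ref{fig:hilbert}. The calculus $\HBL$ has the additional axiom $\Rt$. In either calculus, $\Gamma\vdash\phi$ means that $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$, and $\Gamma$ is \emph{consistent} if $\Gamma\nvdash\bot$. \fillBox
\end{definition}

\begin{figure}[ht]
\hrule\vspace{2mm}
\[
\begin{array}{ll}
(\mathrm{S4}) & \text{tautologies},\quad \Box(\phi\to\psi)\to(\Box\phi\to\Box\psi),\quad \Box\phi\to\phi,\quad \Box\phi\to\Box\Box\phi\\[1mm]
(\mathrm{Com}) & \phi*\psi\to\psi*\phi\\[1mm]
(\mathrm{Up}) & \phi*\psi\to\Diamond\phi\\[1mm]
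(\mathrm{Down}) & \Diamond(\phi*\psi)\to\phi*\psi\\[1mm]
(\mathrm{Per}) & \Diamond\phi*\psi\to\phi*\psi\\[1mm]
(\mathrm{Tri}) & \Diamond\phi\wedge\Diamond\psi\to\Diamond(\phi\wedge\Diamond\psi)\vee\Diamond(\psi\wedge\Diamond\phi)\vee(\phi*\psi)\\[1mm]
(\mathrm{Split}) & \Diamond\bigl(\chi\wedge(\phi\sept\psi)\bigr)\to(\chi*\phi)\vee(\phi\sept\psi)\\[1mm]
(\mathrm{Lin}) & (\top\sept\phi)\wedge(\top\sept\psi)\to\bigl(\top\sept(\phi\wedge\Diamond\psi)\bigr)\vee\bigl(\top\sept(\psi\wedge\Diamond\phi)\bigr)
\end{array}
\]
\[
\frac{\phi\qquad\phi\to\psi}{\psi}\qquad
\frac{\phi}{\Box\phi}\qquad
\frac{\chi*\phi\to\psi}{\chi\to(\phi\wand\psi)}\;(\mathrm{Res})\qquad
\frac{\chi\to(\phi\wand\psi)}{\chi*\phi\to\psi}\;(\mathrm{Res})
\]
\caption{Axioms and rules of $\HF$}\label{fig:hilbert}
\vspace{2mm}\hrule
\end{figure}

By (Res), the map $\chi\mapsto\chi*\phi$ is left adjoint to $\psi\mapsto\phi\wand\psi$ with respect to provable implication. So both maps are monotone, the first preserves finite disjunctions, and the second preserves finite conjunctions. By (Com) and (Res), $\chi\to(\phi\wand\psi)$ and $\phi\to(\chi\wand\psi)$ are interderivable. So $\wand$ is antitone in its first argument and turns finite disjunctions there into conjunctions. It follows that provable equivalents can be replaced, and that $*$ and $\sept$ are \emph{normal}: in each argument, they are monotone and preserve $\vee$ and $\bot$.

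\begin{example}
Let $\chi=\phi\wand\neg\psi$. By (Res), $\chi*\phi\to\neg\psi$ is a theorem. Then so is $\Diamond\chi*\phi\to\neg\psi$, by (Per), and so is $\Diamond\chi\to\chi$, by (Res). Contraposition gives $(\phi\sept\psi)\to\Box(\phi\sept\psi)$. \fillBox
\end{example}

\section{Soundness and Completeness}\label{sec:sc}

\begin{theorem}[Soundness]\label{thm:sound}
Every theorem of $\HF$ is valid on forests, and every theorem of $\HBL$ is valid on trees.
\end{theorem}
\begin{proof}
The rules preserve truth at all worlds of a model. The axioms (S4), (Com), (Up), (Down), and (Tri) hold on every frame, and (Per) follows from $(P)$. Axiom (Lin) holds because two worlds below the current one are comparable.

For (Split), let $u\le x$ and $R(z,x,y)$, with $x\Vdash\chi$, $y\Vdash\phi$, and $z\Vdash\psi$. If $u\le y$, then $R(u,x,y)$, so $u\Vdash\chi*\phi$. Otherwise $u\not\le z$, so $z\le u$, as $\dn x$ is a chain. Also $y\not\le u$, as $y\not\le x$. Hence $R(z,u,y)$ and $u\Vdash\phi\sept\psi$. Proposition~\ref{prop:root} covers $\Rt$.
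\end{proof}

For the rest of this section, $U,X,Y,Z$ are maximal $\HF$-consistent sets.

\begin{definition}[Canonical relations]
We write $X\sqsubseteq Y$ if $\Diamond\alpha\in X$ for all $\alpha\in Y$. We write $\Rc(Z,X,Y)$ if $\alpha*\beta\in Z$ for all $\alpha\in X$ and $\beta\in Y$. \fillBox
\end{definition}

As usual for extensions of $S4$, the relation $\sqsubseteq$ is a preorder, and $\Box\alpha\in X$ iff $\alpha\in Y$ for all $Y\sqsupseteq X$.

\begin{lemma}\label{lem:exist}\leavevmode
\begin{enumerate}
\item $\Rc(Z,X,Y)$ iff $\alpha\sept\beta\in X$ for all $\alpha\in Y$ and $\beta\in Z$.
\item $\alpha*\beta\in Z$ iff $\Rc(Z,X,Y)$ for some $X\ni\alpha$ and $Y\ni\beta$.
\item $\alpha\wand\beta\notin X$ iff $\Rc(Z,X,Y)$ for some $Y\ni\alpha$ and $Z\not\ni\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\Rc(Z,X,Y)$, $\alpha\in Y$, and $\alpha\wand\neg\beta\in X$, then $(\alpha\wand\neg\beta)*\alpha\in Z$, so $\neg\beta\in Z$ by (Res). Conversely, suppose that $\chi\in X$, $\alpha\in Y$, and $\chi*\alpha\notin Z$. Then $\beta=\neg(\chi*\alpha)$ is in $Z$, and (Res) gives $\alpha\wand\neg\beta\in X$. This proves (1).

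In (2) and (3), the implications from right to left now follow. For the others, let $\circ$ be $*$ or $\sept$, and let $\alpha\circ\beta\in U$. By normality, $\{\alpha'\mid\alpha'\circ\beta\notin U\}$ is an ideal that omits $\alpha$. Choose a maximal consistent $U_1\ni\alpha$ disjoint from it. Likewise, $\{\beta'\mid\alpha'\circ\beta'\notin U\text{ for some }\alpha'\in U_1\}$ is an ideal that omits $\beta$. Choose a maximal consistent $U_2\ni\beta$ disjoint from it. Then $\alpha'\circ\beta'\in U$ for all $\alpha'\in U_1$ and $\beta'\in U_2$. This gives (2). Applied to $\alpha\sept\neg\beta$, it gives (3) by (1).
\end{proof}

\begin{lemma}\label{lem:canon}
The canonical relations have the following properties:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=12mm]
\item if $\Rc(Z,X,Y)$, then $\Rc(Z,Y,X)$, $Z\sqsubseteq X$, and $Z\sqsubseteq Y$;
\item if $\Rc(Z,X,Y)$, $Z'\sqsubseteq Z$, $X\sqsubseteq X'$, and $Y\sqsubseteq Y'$, then $\Rc(Z',X',Y')$;
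\item if $Z\sqsubseteq X$ and $Z\sqsubseteq Y$, then $X\sqsubseteq Y$ or $Y\sqsubseteq X$ or $\Rc(Z,X,Y)$;
\item if $U\sqsubseteq X$ and $\Rc(Z,X,Y)$, then $\Rc(U,X,Y)$ or $\Rc(Z,U,Y)$;
\item if $U\sqsubseteq X$ and $\Rc(Z,X,Y)$, then $U\sqsubseteq Z$ or $Z\sqsubseteq U$.
\end{enumerate}
\end{lemma}
\begin{proof}
(C1) is immediate from (Com) and (Up), and (C2) from (Down), (Per), and (Com).

Suppose that $X\not\sqsubseteq Y$ and $Y\not\sqsubseteq X$. Choose $\alpha_0\in X$ and $\beta_0\in Y$ with $\Diamond\alpha_0\notin Y$ and $\Diamond\beta_0\notin X$. Then $\alpha=\alpha_0\wedge\neg\Diamond\beta_0$ is in $X$, $\beta=\beta_0\wedge\neg\Diamond\alpha_0$ is in $Y$, and both $\alpha\wedge\Diamond\beta$ and $\beta\wedge\Diamond\alpha$ are refutable. We say that a pair with these properties \emph{separates} $X$ and $Y$. It still does so if we conjoin members of $X$ to $\alpha$ and members of $Y$ to $\beta$.

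If (C3) fails, then, by monotonicity of $*$, there is a pair $\alpha,\beta$ separating $X$ and $Y$ with $\alpha*\beta\notin Z$. As $\Diamond\alpha\wedge\Diamond\beta\in Z$, this contradicts (Tri).

If (C4) fails, then, by Lemma~\ref{lem:exist}(1), there are $\chi\in X$, $\psi\in Z$, and $\phi_1,\phi_2\in Y$ with $\chi*\phi_1\notin U$ and $\phi_2\sept\psi\notin U$. Put $\phi=\phi_1\wedge\phi_2$. Then $\chi\wedge(\phi\sept\psi)\in X$, so $U$ contains the antecedent of (Split) but neither disjunct of its consequent.

For (C5), apply (C4). If $\Rc(Z,U,Y)$, then $Z\sqsubseteq U$. Suppose that $\Rc(U,X,Y)$ and that $\alpha,\beta$ separate $U$ and $Z$. Then $X$ contains $\top\sept\alpha$ and $\top\sept\beta$, contradicting (Lin) and normality.
\end{proof}

The canonical relations do not form a frame: $\sqsubseteq$ is not antisymmetric, and $\Rc(Z,X,Y)$ is compatible with $X\sqsubseteq Y$. We therefore build a frame one world at a time. We use the symmetry in (C1) without comment.

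\begin{definition}[Network]
A \emph{network} is a finite tree in which each world $u$ is labelled by a maximal consistent set $f_u$, such that $u\le v$ implies $f_u\sqsubseteq f_v$, and $R(z,x,y)$ implies $\Rc(f_z,f_x,f_y)$. An \emph{extension} of a network is a network that contains it as an induced suborder, with the same labels. \fillBox
\end{definition}

By transitivity and (C2), a labelled finite tree is a network as soon as $f_m\sqsubseteq f_c$ for every child $c$ of any world $m$, and $\Rc(f_m,f_c,f_{c'})$ for all distinct children $c,c'$ of $m$.

\begin{lemma}[Insertion]\label{lem:insert}
Let $m$ be a world of a network, let $J$ be a set of children of $m$, and let $f_m\sqsubseteq Y$. Suppose that $Y\sqsubseteq f_c$ for all $c\in J$, and that $\Rc(f_m,Y,f_c)$ holds for every child $c\notin J$ and for at most one $c\in J$. Add a new child of $m$, labelled $Y$, and make the members of $J$ its children. The result is an extension.
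\end{lemma}
\begin{proof}
It remains only to check $\Rc(Y,f_c,f_{c'})$ for distinct $c,c'\in J$. We may assume that $\Rc(f_m,Y,f_{c'})$ fails. As $Y\sqsubseteq f_c$ and $\Rc(f_m,f_c,f_{c'})$, the claim follows from (C4).
\end{proof}

\begin{lemma}[Extension]\label{lem:extend}
In any network, the following hold:
\begin{enumerate}
\item If $f_m\sqsubseteq Y$, then some extension has a world $y>m$ labelled $Y$. If, in addition, a child $d$ of $m$ with $\Rc(f_m,f_d,Y)$ is given, then we can have $y\parallel d$.
\item If $z<x$ and $\Rc(f_z,f_x,Y)$, then some extension has a world $y$ labelled $Y$ with $R(z,x,y)$.
\item If $\Rc(Z,f_x,Y)$, then some extension has a world $z<x$ labelled $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on the size of $\up m$. If $f_c\sqsubseteq Y$ for a child $c$ of $m$ other than $d$ (any child, if no $d$ is given), apply the induction hypothesis to $c$. The world $y>c$ so obtained is incomparable with $d$ by $(P)$. Otherwise, let $J$ be the set of children $c$ for which $\Rc(f_m,Y,f_c)$ fails. Then $d\notin J$, and (C3) gives $Y\sqsubseteq f_c$ for all $c\in J$. Apply Lemma~\ref{lem:insert}; the new world is a sibling of $d$.

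(2) Let $m$ be the greatest world with $z\le m<x$ and $\Rc(f_m,f_x,Y)$, and let $d$ be the child of $m$ below $x$. We claim that $\Rc(f_m,f_d,Y)$. This is clear if $d=x$. If $d<x$, then $\Rc(f_d,f_x,Y)$ fails by the choice of $m$, and the claim follows from (C4). By (C1) and (1), we obtain $y>m$ labelled $Y$ with $y\parallel d$. Then $R(z,x,y)$ by $(P)$.

(3) By (C1), $Z\sqsubseteq f_x$. Let $d$ be the least world below $x$ with $Z\sqsubseteq f_d$. If $d$ is the root, add a new root labelled $Z$ whose only child is $d$. Otherwise, let $m$ be the parent of $d$. Then $Z\not\sqsubseteq f_m$, so $f_m\sqsubseteq Z$ by (C5). Let $J$ consist of $d$ and the children $c$ of $m$ for which $\Rc(f_m,Z,f_c)$ fails. For $c\in J\setminus\{d\}$, we have $Z\sqsubseteq f_d$ and $\Rc(f_m,f_d,f_c)$. So (C4) gives $\Rc(Z,f_d,f_c)$, and hence $Z\sqsubseteq f_c$. Lemma~\ref{lem:insert} now inserts a world labelled $Z$ strictly below $d$.
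\end{proof}

\begin{lemma}[Model existence]\label{lem:model}
Every $\HF$-consistent set holds at a world of a model on a connected forest.
\end{lemma}
\begin{proof}
Start with a single world, labelled by a maximal consistent extension of the set. A world $u$ of a network has three kinds of demand, and by Lemmas~\ref{lem:exist} and~\ref{lem:extend} each can be met in an extension:
\begin{itemize}[leftmargin=6mm,label=--]
\item $\Box\alpha\notin f_u$ demands $y\ge u$ with $\alpha\notin f_y$. Use Lemma~\ref{lem:extend}(1).
\item $\alpha*\beta\in f_u$ demands $R(u,x,y)$ with $\alpha\in f_x$ and $\beta\in f_y$. Use Lemma~\ref{lem:extend}(1) and then (2).
\item $\alpha\wand\beta\notin f_u$ demands $R(z,u,y)$ with $\alpha\in f_y$ and $\beta\notin f_z$. Use Lemma~\ref{lem:extend}(3) and then (2).
\end{itemize}
A demand that has been met stays met in further extensions. The language is countable, so there is an $\omega$-chain of extensions in which every demand is eventually met. Its union is a connected forest that satisfies the two conditions on the labels of a network. Let $V(u)$ be the set of letters in $f_u$. By induction, $u\Vdash\alpha$ iff $\alpha\in f_u$. For each of $\Box$, $*$, and $\wand$, one direction holds because demands are met, and the other follows from the conditions on labels and the properties of the canonical relations (Lemma~\ref{lem:exist}).
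\end{proof}

\begin{theorem}[Strong completeness]\label{thm:complete}
$\Gamma\vdash\phi$ in $\HBL$ iff, in every model on a tree, $\phi$ holds at every world at which $\Gamma$ holds. The same is true of $\HF$ and forests.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:sound} and Lemma~\ref{lem:model}, it remains to satisfy an $\HBL$-consistent set $\Delta$ on a tree. The set $\Delta\cup\{\Rt\}$ is $\HF$-consistent, so it holds at a world of a connected forest. By Lemma~\ref{lem:root}, every finite subset of $\Delta$ is satisfiable on a tree. The class of trees and the satisfaction clauses are first-order definable, so $\Delta$ is satisfiable on a tree by compactness.
\end{proof}

\section{A Finite Representation Property and Complexity}\label{sec:fin}

Example~\ref{ex:descend} shows that a finite representation for the full language must allow infinite descending chains. We shall assemble models from copies of $\mathbb Z$. Fix a formula $\chi$, let $\Sigma$ consist of its subformulae and their negations, and put $n=|\Sigma|$. We consider forests with a labelling $\lambda:W\to\wp(\Sigma)$, and write $\lambda(X)=\bigcup_{x\in X}\lambda(x)$.

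\begin{definition}[Profile]
A \emph{profile} is a tuple $\pi=(B,O,A,S)$ with $B,A\subseteq\Sigma$ and $O,S\subseteq\Sigma^2$. The profile $\pi(w)$ of a world records what occurs below it, off its branch, above it, and at separated worlds above it:
\begin{align*}
B(w)&=\lambda(\dn w), & O(w)&=\textstyle\bigcup\{\lambda(y)\times\lambda(z)\mid R(z,w,y)\},\\
A(w)&=\lambda(\up w), & S(w)&=\textstyle\bigcup\{\lambda(x)\times\lambda(y)\mid R(w,x,y)\}.
\end{align*}
We write $\pi\preceq\pi'$ if $B\subseteq B'$, $O\subseteq O'$, $A\supseteq A'$, and $S\supseteq S'$. \fillBox
\end{definition}

If $w\le w'$, then $\pi(w)\preceq\pi(w')$; for $O$, this uses $(P)$. A strictly increasing sequence of profiles has at most $2n^2+2n$ steps.

A profile $\pi$ and a set $v$ of letters determine a set $\ell(\pi,v)\subseteq\Sigma$ as follows. A letter of $\Sigma$ belongs to it iff it is in $v$; $\Box\alpha$ belongs iff $\neg\alpha\notin A$; $\alpha*\beta$ belongs iff $(\alpha,\beta)\in S$; $\alpha\wand\beta$ belongs iff $(\alpha,\neg\beta)\notin O$; and Boolean combinations are evaluated by truth tables.

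\begin{lemma}\label{lem:label}
In a model on a forest, $\lambda$ assigns to every world its $\Sigma$-theory iff $\lambda(w)=\ell(\pi(w),V(w))$ for every $w$.
\end{lemma}
\begin{proof}
The definition of $\ell$ restates the satisfaction clauses, which gives the forward direction. For the converse, use induction on the subformulae $\alpha$ of $\chi$, treating $\alpha$ and $\neg\alpha$ together.
\end{proof}

\begin{definition}[Cone]
A \emph{cone} is a non-empty, upward closed, connected set $C$ of worlds. Its \emph{past} is the set of worlds outside $C$ that lie below all of $C$. Its \emph{context} is the pair $(b(C),o(C))$, where $b(C)$ is the union of the labels in its past and
\[
o(C)=\textstyle\bigcup\{\lambda(y)\times\lambda(z)\mid R(z,x,y)\text{ for all }x\in C\}.
\]
We also put $A(C)=\lambda(C)$ and $S(C)=\bigcup\{\lambda(x)\times\lambda(y)\mid x,y\in C,\ x\parallel y\}$. A \emph{core} of $C$ is a non-empty subset $K$, downward closed in $C$, on which $A(w)$ and $B(w)$ are constant. \fillBox
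\end{definition}

A world $z\notin C$ is either in the past of $C$ or incomparable with all of $C$. Indeed, it is above no member of $C$. If $z\le x\in C$ and $x'\in C$, take $u\in C$ below $x$ and $x'$; then $z$ and $u$ are comparable, so $z<u\le x'$.

If $K$ is a core of $C$, then $C\setminus K$ is upward closed, so its components are cones. Call such a component \emph{top} if its past includes $K$, and \emph{side} otherwise. A side component is incomparable with some world of $K$. Top components can exist only if $K$ is a chain.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $K$ be a core of $C$, with constant values $A$ and $B$, and let $X,X'$ range over the components of $C\setminus K$. For $w\in K$, put $I(w)=\lambda(\{y\in C\mid y\parallel w\})$, and put $G=\bigcup_{w\in K}I(w)$. Let $H_X=A$ if $X$ is side, and let $H_X$ be the union of the $A(X')$ over top components $X'\ne X$ if $X$ is top. Then:
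\begin{enumerate}
\item $B=b(C)\cup\lambda(K)$ and $A=A(C)=\lambda(K)\cup\bigcup_X A(X)$;
\item $G=\bigcup_{X\text{ side}}A(X)$ if $K$ is a chain, and $G=A$ otherwise;
\item $S(C)=(G\times A)\cup(A\times G)\cup\bigcup_{X\text{ top}}S(X)\cup\bigcup_{X\ne X'\text{ top}}A(X)\times A(X')$;
\item $O(w)=o(C)\cup(I(w)\times B)$ for every $w\in K$;
\item $b(X)=B$ and $o(X)=o(C)\cup((G\cup H_X)\times B)$ for every $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Every finite subset of $C$ has a lower bound in $K$.

(1) This observation gives $A=A(C)$, and $C$ is the union of $K$ and the components. For $w\in K$, the set $\dn w$ consists of the past of $C$ and $\dn w\cap K$. Taking the union over $w\in K$ gives the equation for $B$.

(2) If $K$ is a chain, the worlds of $C$ incomparable with some world of $K$ are exactly those in side components. If $u\parallel w$ in $K$, then all of $\up u$ is incomparable with $w$, by $(P)$. So $A=A(u)\subseteq I(w)\subseteq G\subseteq A$.

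(3) If $y\in C$ and $y\parallel w\in K$, then $y$ is incomparable with all of $\up w$. Hence $G\times A\subseteq S(C)$, and symmetrically for $A\times G$. The other two terms are clearly included in $S(C)$. Conversely, let $x\parallel y$ in $C$. If one of them is incomparable with a world of $K$, then $\lambda(x)\times\lambda(y)$ is included in one of the first two terms. Otherwise both are comparable with all of $K$. Then neither is in $K$, so both are above all of $K$ and lie in top components. So $\lambda(x)\times\lambda(y)$ is included in one of the last two terms.

(4), (5) The past of $X$ is downward closed, and consists of the past of $C$ and a non-empty subset of $K$. Hence $b(X)=B$. Now let $D$ be either a component or a singleton $\{w\}\subseteq K$. Define $o(D)$ by the same expression as for cones, so that $o(\{w\})=O(w)$. Let $I(D)$ be the union of the labels of the worlds of $C$ that are incomparable with all of $D$. We claim that
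\[
o(D)=o(C)\cup(I(D)\times B).
\]
Suppose that $R(z,x,y)$ for all $x\in D$. If $y\notin C$, then $z\notin C$. So $z$ is in the past of $C$ and $y$ is incomparable with all of $C$, whence $\lambda(y)\times\lambda(z)\subseteq o(C)$. If $y\in C$, then $\lambda(y)\subseteq I(D)$. Also $\lambda(z)\subseteq B$, because $z$ is below $w$ or in the past of the component $D$.

Conversely, $o(C)\subseteq o(D)$ is clear. Let $y\in C$ be incomparable with all of $D$, and let $\beta\in B$. Choose $k\in K$ below $y$ and below some member of $D$; then $k$ is below all of $D$. As $B(k)=B$, there is $z\le k$ with $\beta\in\lambda(z)$, and $R(z,x,y)$ holds for all $x\in D$. This proves the claim, and with it (4).

For (5), it remains to show $I(X)=G\cup H_X$. A side component is incomparable with all of $\up w$ for some $w\in K$, so $I(X)=A=G\cup H_X$. If $X$ is top, then $K$ is a chain and $I(X)=\bigcup_{X'\ne X}A(X')$, which is $G\cup H_X$ by (2).
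\end{proof}

The next definition turns these equations into a finite object.

\begin{definition}[Scheme]
A \emph{scheme} is a finite tree of \emph{nodes}. Each node $\nu$ carries a profile $\pi_\nu=(B_\nu,O_\nu,A_\nu,S_\nu)$, a \emph{context} $(b_\nu,o_\nu)$, a non-empty finite list of sets of letters of $\chi$, and possibly a \emph{loop}. Each of its children is designated \emph{side} or \emph{top}. The \emph{side successors} of $\nu$ are its side children, together with $\nu$ itself if it has a loop.

Let $L_\nu$ be the union of the $\ell(\pi_\nu,v)$ for $v$ in the list, and let $G_\nu$ be the union of the $A_\mu$ over the side successors $\mu$. For a side child $\mu$, let $H_\mu=A_\nu$. For a top child $\mu$, let $H_\mu$ be the union of the $A_{\mu'}$ over the other top children $\mu'$. With $\mu,\mu'$ ranging over the children of $\nu$, we require:
\begin{enumerate}[label=(E\arabic*),leftmargin=12mm]
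\item $B_\nu=b_\nu\cup L_\nu$ and $O_\nu=o_\nu\cup(G_\nu\times B_\nu)$;
\item $A_\nu=L_\nu\cup\bigcup_\mu A_\mu$;
\item $S_\nu=(G_\nu\times A_\nu)\cup(A_\nu\times G_\nu)\cup\bigcup_{\mu\text{ top}}S_\mu\cup\bigcup_{\mu\ne\mu'\text{ top}}A_\mu\times A_{\mu'}$;
\item $b_\mu=B_\nu$ and $o_\mu=O_\nu\cup(H_\mu\times B_\nu)$ for every $\mu$.
\end{enumerate}
A scheme is \emph{initial} if its root has context $(\emptyset,\emptyset)$. It is \emph{small} if its height is at most $2n^2+2n$ and each node has a list of length at most $n$ and at most $n^2+3n$ children. \fillBox
\end{definition}

A node stands for a copy of $\mathbb Z$ along which its list repeats. A copy of each side successor branches off at every integer, and one copy of each top child sits above all the integers.

\begin{definition}[Unfolding]
The worlds of the \emph{unfolding} of a scheme are the sequences $(\nu_0,i_0)\cdots(\nu_k,i_k)$ such that $\nu_0$ is the root, $i_k\in\mathbb Z$, and, for each $j<k$, either $i_j\in\mathbb Z$ and $\nu_{j+1}$ is a side successor of $\nu_j$, or $i_j=\infty$ and $\nu_{j+1}$ is a top child of $\nu_j$. The order consists of the pairs
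\[
\sigma(\nu,i)\;\le\;\sigma(\nu,i')\sigma'\qquad\text{with } i\le i',
\]
where $\sigma$ and $\sigma'$ may be empty. If $\nu$ has the list $v_0,\dots,v_{h-1}$, then $V(\sigma(\nu,i))=v_{i\bmod h}$. \fillBox
\end{definition}

This is a model on a connected forest.

\begin{lemma}\label{lem:unfold}
If $\rho$ is the root of an initial scheme, then $A_\rho$ is the set of formulae of $\Sigma$ that hold somewhere in the unfolding.
\end{lemma}
\begin{proof}
Label $w=\sigma(\nu,i)$ by $\lambda(w)=\ell(\pi_\nu,V(w))$. For fixed $\sigma$ and $\nu$, the worlds beginning with $\sigma(\nu,i)$ for some $i\le\infty$ form a cone $C$, which we call a \emph{copy} of $\nu$. Let $K$ be the chain $\{\sigma(\nu,i)\mid i\in\mathbb Z\}$. We show that $A(C)=A_\nu$, and that $\pi(w)=\pi_\nu$ for all $w\in K$. The result then follows from Lemma~\ref{lem:label}, since the whole unfolding is a copy of $\rho$.

By (E2), $A_\nu$ is the union of the $L_\mu$ over $\nu$ and its descendants. These are exactly the nodes with a copy inside $C$, so $A(C)=A_\nu$. For $w\in K$, the set $\up w$ includes a full period of the list and a copy of each child, so $A(w)=A_\nu$. By periodicity, $B(w)=b(C)\cup L_\nu$. Thus $K$ is a core of $C$. The side components are the copies of side successors attached at integers, and the top components are the copies of top children attached at $\infty$. In the notation of Lemma~\ref{lem:dec}, we have $I(w)=G=G_\nu$ for all $w\in K$.

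Next, $S(C)=S_\nu$ follows from Lemma~\ref{lem:dec}(3) and (E3), by induction from the leaves of the scheme. Loops do not affect this induction, since only top children contribute an $S$-term. The same computation applies to the cone $\up w$ with core $K\cap\up w$, which has the same $A$, the same $G$, and the same top components. So $S(w)=S(\up w)=S_\nu$.

Finally, we show by induction on the length of $\sigma$ that the context of $C$ is $(b_\nu,o_\nu)$ or $(B_\nu,O_\nu)$. For empty $\sigma$, this holds because the scheme is initial. With either context, (E1) gives
\[
b(C)\cup L_\nu=B_\nu \qquad\text{and}\qquad o(C)\cup(G_\nu\times B_\nu)=O_\nu .
\]
So $B(w)=B_\nu$, and $O(w)=O_\nu$ by Lemma~\ref{lem:dec}(4). By Lemma~\ref{lem:dec}(5) and (E4), a component that is a copy of a child $\mu$ has context $(b_\mu,o_\mu)$. A component that comes from a loop has context $(B_\nu,O_\nu)$, since then $G_\nu=A_\nu$. This completes the induction.
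\end{proof}

\begin{lemma}\label{lem:extract}
For every model on a connected forest, there is a small initial scheme, with root $\rho$, such that $A_\rho$ is the set of formulae of $\Sigma$ that hold somewhere in the model.
\end{lemma}
\begin{proof}
Label each world by its $\Sigma$-theory. We associate with every cone $C$ a scheme whose root $\nu$ has the context of $C$ and satisfies $A_\nu=A(C)$ and $S_\nu=S(C)$. The whole model is a cone with empty context, so this gives an initial scheme.

The profiles of the worlds of $C$ form a finite set that is downward directed under $\preceq$. So it has a least member $\pi_C=(B,O,A,S)$. The set $K=\{w\in C\mid\pi(w)=\pi_C\}$ is a core of $C$. As every finite subset of $C$ has a lower bound in $K$, we have $A=A(C)$ and $S=S(C)$. Every component $X$ of $C\setminus K$ has $\pi_X\succ\pi_C$. We may therefore use recursion, to depth at most $2n^2+2n$.

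Give $\nu$ the profile $\pi_C$ and the context of $C$, and give it a loop iff $K$ is not a chain. For each $\alpha\in\lambda(K)$, choose a world of $K$ at which $\alpha$ holds, and put its valuation, restricted to the letters of $\chi$, on the list. Then $L_\nu=\lambda(K)$ by Lemma~\ref{lem:label}. Select components of $C\setminus K$ as follows:
\begin{itemize}[leftmargin=6mm,label=--]
\item for each $\alpha\in\Sigma$, one side component $X$ with $\alpha\in A(X)$, if there is one;
\item for each $\alpha\in\Sigma$, two top components $X$ with $\alpha\in A(X)$, or all of them if there are fewer than two;
\item for each $(\alpha,\beta)\in\Sigma^2$, one top component $X$ with $(\alpha,\beta)\in S(X)$, if there is one.
\end{itemize}
The children of $\nu$ are the roots of the schemes of these at most $n^2+3n$ components, designated side or top accordingly.

Restricting to selected components changes none of the unions in Lemma~\ref{lem:dec}(1)--(3), nor $H_X$ for a selected $X$. To see this, note that if $\alpha$ occurs in a top component other than a given one, then it occurs in a selected top component other than the given one. One use of this fact handles $H_X$, and two uses handle the products $A(X)\times A(X')$. The remaining unions are immediate.

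Hence $G_\nu=G$ by Lemma~\ref{lem:dec}(2). Taking the union of Lemma~\ref{lem:dec}(4) over $w\in K$ gives $O=o(C)\cup(G\times B)$. Conditions (E1)--(E4) now follow from parts (1), (3), and (5) of that lemma.
\end{proof}

\begin{theorem}[Finite representation]\label{thm:rep}
Let $\phi$ and $\gamma$ be formulae, and take $\chi=\phi\wedge\gamma\wedge\Rt$. There is a model on a forest in which $\phi$ holds somewhere and $\gamma$ holds everywhere iff there is a small initial scheme whose root $\rho$ has $\phi\in A_\rho$ and $\neg\gamma\notin A_\rho$. The same is true for trees, with the further condition $\Rt\in A_\rho$.
\end{theorem}
\begin{proof}
Given a model, apply Lemma~\ref{lem:extract} to a component in which $\phi$ holds somewhere; on a tree, $\Rt$ holds by Proposition~\ref{prop:root}. Given a scheme, apply Lemma~\ref{lem:unfold}; if $\Rt\in A_\rho$, add a root to the unfolding by Lemma~\ref{lem:root}.
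\end{proof}

\begin{theorem}[Complexity]\label{thm:pspace}
For the full language, validity in $\BL$ and validity in $\BL^-$ are PSPACE-complete. So is global satisfiability on trees.
\end{theorem}
\begin{proof}
We guess a scheme as in Theorem~\ref{thm:rep} depth-first. On visiting a node whose profile and context are fixed, we guess its list, its loop, and the designations, profiles, and contexts of its children. These data have size polynomial in $n$. We check (E1)--(E4), in polynomial time, and then visit the children one after another, rejecting if the depth exceeds $2n^2+2n$. Only the data along the current path are stored. So the problem in Theorem~\ref{thm:rep} is in NPSPACE, which is PSPACE by Savitch's theorem \cite{Savitch}. Taking $\gamma=\top$ gives satisfiability, and hence validity. Taking $\phi=\top$ gives global satisfiability.

Satisfiability in $S4$ is PSPACE-hard \cite{Ladner}. Every frame is an $S4$ frame, and, by unravelling \cite{BdRV}, every $S4$-satisfiable modal formula $\psi$ holds at the root of a tree of finite sequences. This gives hardness of validity in both logics. Duplicating the subtree at each child of the root preserves the truth of $\psi$ and makes the root the only world satisfying $\top\wand\bot$. Since every root satisfies $\top\wand\bot$, it follows that $\psi$ is $S4$-satisfiable iff $(\top\wand\bot)\to\psi$ is globally satisfiable on a tree.
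\end{proof}

\section{Undecidability of Lax $\BL$}\label{sec:lax}

Without $(P)$, the set $O(w)$ need not grow along the order, and the decomposition above breaks down. We show that no other decision procedure can replace it.

\begin{definition}[Machine]
A \emph{two-counter machine} $M$ has a finite set $Q$ of states, including an initial state $q_0$ and distinct terminal states $\acc$ and $\rej$. Each non-terminal state $q$ has exactly one instruction, acting on a counter $k\in\{1,2\}$:
\begin{itemize}[leftmargin=6mm,label=--]
\item $\mathrm{inc}(k,q')$: add one to counter $k$ and go to $q'$;
\item $\mathrm{dec}(k,q',q'')$: if counter $k$ is positive, subtract one and go to $q'$; otherwise go to $q''$.
\end{itemize}
We assume that $q',q''\ne q$, which can be arranged by alternating between two copies of the non-terminal states. The machine \emph{accepts} or \emph{rejects} if its run from $(q_0,0,0)$ reaches $\acc$ or $\rej$, respectively. \fillBox
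\end{definition}

Such machines simulate Turing machines effectively \cite{Minsky}. So the set of rejecting machines is $\Sigma^0_1$-complete, and no decidable set contains all rejecting machines and no accepting ones.

We use the states of $M$ as letters, together with $a_1,a_2,a_3,t_1,t_2$, and $e$. A world has \emph{colour} $1$ if it satisfies $e$, and colour $0$ otherwise. At a world $x$, counter $k$ is stored as the number of changes of colour along the chain of $a_k$-worlds above $x$. A $t_k$-world is used to read the colour at the bottom of that chain. Two $a_3$-worlds are kept above all configurations, so that a single use of $\wand$ reaches them all.

Below, $k\in\{1,2\}$, $j\in\{1,2,3\}$, $c\in\{0,1\}$, and $\bar c=1-c$. Put $a_k^1=a_k\wedge e$, $a_k^0=a_k\wedge\neg e$, and
\begin{align*}
\low_k^c&=(t_k*a_k^c)\wedge\neg(t_k*a_k^{\bar c}),\\
\same_j(q,q')&=\neg(q*a_j)\wedge\neg(q'*a_j),\\
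\nxt_k^c(q,q')&=\neg(q*a_k^c)\wedge\neg(q'*a_k)\wedge\textstyle\bigwedge_{j\ne k}\same_j(q,q').
\end{align*}
Let $\theta$ be the conjunction of all instances of the following:
\begin{enumerate}[label=(M\arabic*),leftmargin=13mm]
\item $\neg\rej$, \ $\neg(a_k*a_k)$, \ and \ $a_j\to\Box\neg s$ for $s\in Q\cup\{t_1,t_2\}$;
\item $q\to\low_k^0\vee\low_k^1$, for $q\in Q$;
\item $q\wedge\low_k^c\to\bigl((q'\wedge\low_k^{\bar c})\sept\nxt_k^c(q,q')\bigr)$, if $q$ has the instruction $\mathrm{inc}(k,q')$;
\item $q\wedge\low_k^c\wedge\Diamond a_k^1\to\bigl((q'\wedge\low_k^{\bar c})\sept\nxt_k^{\bar c}(q',q)\bigr)$, if $q$ has $\mathrm{dec}(k,q',q'')$;
\item $q\wedge\neg\Diamond a_k^1\to\bigl(q''\sept\bigwedge_j\same_j(q,q'')\bigr)$, if $q$ has $\mathrm{dec}(k,q',q'')$.
\end{enumerate}
Finally, put
\[
\phi_M=a_3\wedge\bigl(a_3\sept(q_0\wedge\neg\Diamond a_1^1\wedge\neg\Diamond a_2^1)\bigr)\wedge(\top\wand\Box\theta).
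\]

\begin{lemma}\label{lem:run}
If $\phi_M$ is satisfiable on some frame, rooted or not, then $M$ does not reject.
\end{lemma}
\begin{proof}
Let $g\Vdash\phi_M$. There are $x_0$ and $g'\Vdash a_3$ with $R(x_0,g,g')$ and $x_0\Vdash q_0\wedge\neg\Diamond a_1^1\wedge\neg\Diamond a_2^1$. Call a world \emph{anchored} if it is below both $g$ and $g'$. An anchored world $z$ has $R(z,g,g')$, so it satisfies $\Box\theta$. Let $U_j(z)$ be the set of $a_j$-worlds above $z$. For anchored $z$, (M1) makes $U_1(z)$ and $U_2(z)$ chains. It also gives the following, for $s\in Q\cup\{t_1,t_2\}$ and $\alpha$ of the form $a_j$ or $a_k^c$:
\begin{equation}\label{eq:above}
\text{if } z\Vdash\neg(s*\alpha) \text{ and } z\le x\Vdash s, \text{ then every $\alpha$-world above $z$ is above $x$.}\tag{$\dagger$}
\end{equation}
Indeed, such a world is comparable with $x$ and satisfies $\Box\neg s$.

Say that a chain \emph{starts with} $c$ if it has a world of colour $c$ below all its worlds of colour $\bar c$. No chain starts with both colours. If $x$ is anchored and $x\Vdash\low_k^c$, then $U_k(x)$ starts with $c$. To see this, take a $t_k$-world $u\ge x$ and a world $y\in U_k(x)$ of colour $c$ with $u\parallel y$. By \eqref{eq:above}, each $y'\in U_k(x)$ of colour $\bar c$ is above $u$. So $y'\not\le y$, and hence $y<y'$.

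Say that a chain \emph{has value} $h$ if it is the union of non-empty blocks $D_h<\dots<D_0$, where all worlds in $D_i$ have colour $i\bmod 2$. Such a chain starts with $h\bmod 2$, and it contains a world of colour $1$ iff $h>0$. A world $x$ \emph{represents} the configuration $(q,h_1,h_2)$ if it is anchored, it satisfies $q$, and each $U_k(x)$ has value $h_k$. Anchored worlds do not satisfy $\rej$, so it suffices to show that every configuration of the run is represented.

By (M2), the chains $U_k(x_0)$ are non-empty. They contain no world of colour $1$, so $x_0$ represents $(q_0,0,0)$.

Let $x$ represent $(q,h_1,h_2)$, where the instruction of $q$ acts on counter $k$. Put $h=h_k$ and $c=h\bmod 2$. By (M2) and the preceding remarks, $x\Vdash\low_k^c$, and $x\Vdash\Diamond a_k^1$ iff $h>0$. So the clause among (M3)--(M5) that matches the next step of $M$ applies. It gives $R(z,x,x')$, where $x'$ and $z$ satisfy the left and right arguments of $\sept$, respectively. Since $z\le x$, the world $z$ is anchored. For each conjunct $\same_j$ of the right argument, \eqref{eq:above} gives $U_j(x)=U_j(z)=U_j(x')$. In particular, $g,g'\in U_3(x')$, so $x'$ is anchored, and the other counter is unchanged. It remains to consider counter $k$.
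\begin{itemize}[leftmargin=6mm,label=--]
\item Case (M3). By \eqref{eq:above}, $U_k(x')=U_k(z)$, and $U_k(x)$ is a final segment of this chain that contains all its worlds of colour $c$. The two chains differ, because $U_k(x)$ starts with $c$ and $U_k(x')$ starts with $\bar c$. So $U_k(x')$ has one further block, of colour $\bar c$, and its value is $h+1$.
\item Case (M4). By \eqref{eq:above}, $U_k(x)=U_k(z)$, and $U_k(x')$ is a final segment of this chain that contains all its worlds of colour $\bar c$. So it includes $D_{h-1},\dots,D_0$. As it starts with $\bar c$, it contains no world of $D_h$. Its value is $h-1$.
\item Case (M5). Here $\same_k$ is a conjunct, so $U_k(x')=U_k(x)$.
\end{itemize}
In each case, $x'$ represents the next configuration.
\end{proof}

\begin{lemma}\label{lem:build}
If $M$ does not reject, then $\phi_M$ is satisfiable on a rooted frame. If $M$ accepts, then the frame can be taken to be finite.
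\end{lemma}
\begin{proof}
Let $(q_i,h_{i,1},h_{i,2})$ be the $i$th configuration of the run. We take a root $r$ and two worlds $g,g'$; worlds $x_i,u_{i,1},u_{i,2}$ for each position $i$ of the run; a world $z_i$ for each position that has a successor; and a world $d_{k,h}$ whenever $0\le h\le h_{i,k}$ for some $i$. Besides the requirement that $r$ be least, the order is generated by
\[
z_i<x_i,\,x_{i+1},\qquad x_i<g,\,g',\,u_{i,k},\,d_{k,h_{i,k}},\qquad d_{k,h+1}<d_{k,h},\qquad u_{i,k}<d_{k,h}\ \text{ for } h<h_{i,k}.
\]
This is a partial order, and it is finite if the run is finite. Let $q_i$ hold at $x_i$, let $t_k$ hold at $u_{i,k}$, and let $a_3$ hold at $g$ and $g'$. Let $a_k$ hold at $d_{k,h}$, together with $e$ if $h$ is odd. No other letters hold anywhere.

Clause (M1) holds at every world, and (M2)--(M5) need only be checked at the $x_i$. The only $t_k$-world above $x_i$ is $u_{i,k}$. The only $a_k$-world above $x_i$ that is incomparable with $u_{i,k}$ is $d_{k,h_{i,k}}$. So $x_i\Vdash\low_k^c$ iff $c=h_{i,k}\bmod 2$, which gives (M2). Also, $x_i\Vdash\Diamond a_k^1$ iff $h_{i,k}>0$.

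For (M3)--(M5), we use the triple $R(z_i,x_i,x_{i+1})$. The only worlds above $z_i$ that satisfy a state letter are $x_i$ and $x_{i+1}$, and $q_i\ne q_{i+1}$. If $j=3$, or if the step leaves counter $j$ unchanged, then every $a_j$-world above $z_i$ is above both. So $\same_j$ holds at $z_i$. If the step changes counter $k$, let $h$ and $h+1$ be its two values, and let $s$ and $s'$ be the states in which it has these respective values. Every $a_k$-world above $z_i$ is above the $s'$-world of the pair, and all but $d_{k,h+1}$ are above the $s$-world. Hence $z_i\Vdash\nxt_k^{h\bmod 2}(s,s')$, which is the formula required by (M3) or (M4).

So $\theta$ holds everywhere. As $R(x_0,g,g')$, we have $g\Vdash\phi_M$.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:lax}
Validity is undecidable on every class of frames that contains all finite rooted frames. Lax $\BL$ is $\Sigma^0_1$-complete, and so is validity on the class of all frames.
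\end{theorem}
\begin{proof}
On any such class, $\neg\phi_M$ is valid if $M$ rejects, by Lemma~\ref{lem:run}, and is not valid if $M$ accepts, by Lemma~\ref{lem:build}. A decision procedure would therefore separate the rejecting machines from the accepting ones. On the class of rooted frames, and on the class of all frames, the two lemmas show that $\neg\phi_M$ is valid iff $M$ rejects. Both classes are defined by a first-order sentence, so validity on them is computably enumerable.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BdRV} P.~Blackburn, M.~de Rijke, and Y.~Venema. \emph{Modal Logic}. Cambridge University Press, 2001.

\bibitem{Burgess} J.~P.~Burgess. Basic tense logic. In \emph{Handbook of Philosophical Logic}, volume~II. Reidel, 1984.

\bibitem{CZ} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}. Oxford University Press, 1997.

\bibitem{CKM} W.~Charatonik, E.~Kiero\'nski, and F.~Mazowiecki. Satisfiability of the two-variable fragment of first-order logic over trees. arXiv:1304.7204, 2013.

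\bibitem{GJKR} N.~Galatos, P.~Jipsen, S.~B.~Knudstorp, and R.~Ramanayake. The logic of bunched implications is undecidable. arXiv:2603.01595, 2026.

\bibitem{GLMP} D.~Galmiche, T.~Lang, D.~M\'ery, and D.~Pym. Bifurcation Logic: Separation Through Ordering. arXiv:2511.21263, 2025.

\bibitem{GS} Y.~Gurevich and S.~Shelah. The decision problem for branching time logic. \emph{Journal of Symbolic Logic} 50:668--681, 1985.

\bibitem{JT} B.~J\'onsson and C.~Tsinakis. Relation algebras as residuated Boolean algebras. \emph{Algebra Universalis} 30:469--478, 1993.

\bibitem{Ladner} R.~E.~Ladner. The computational complexity of provability in systems of modal propositional logic. \emph{SIAM Journal on Computing} 6:467--480, 1977.

\bibitem{Michaliszyn} J.~Michaliszyn. Satisfiability in two-variable logic with transitivity and transitive closure. arXiv:2612.26503, 2026.

\bibitem{Minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

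\bibitem{Savitch} W.~J.~Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences} 4:177--192, 1970.

\bibitem{Segerberg} K.~Segerberg. \emph{An Essay in Classical Modal Logic}. Uppsala University, 1971.

\bibitem{Stockmeyer} L.~J.~Stockmeyer. \emph{The Complexity of Decision Problems in Automata Theory and Logic}. PhD thesis, MIT, 1974.

\end{thebibliography}
\end{document}
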